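# Extrapolation of optimal treatment strategies to a health-care system with more visits when visits are nonignorable

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins, Orellana and Rotnitzky showed how to carry an optimal treatment regime from one health-care system to another when clinic visits depend on unrecorded health, provided the second system adds no new visits. We allow it to have more visits. We assume that visits have no direct effect, that treatment decisions are unconfounded, and that both systems serve the same unobserved and unmodelled needs for care, with probabilities whose ratio is known. Under positivity and a moment condition, the value of every regime is then identified by weights that may be negative.

Our main result concerns a constant ratio $r$, a bounded utility, known treatment probabilities, and regimes that start treatment at the first qualifying visit. Suppose the first system misses a fixed fraction of needs, which is automatic if $r>1$, and its physicians defer treatment exactly $j$ times with probability at least of order $\beta^j$. We determine the minimax mean squared error from $n$ patients up to constant factors, uniformly in the length of follow-up and the number of visits. It is $1/n$ if $(r-1)^2<\beta$, $(\log n)/n$ at equality, and $n^{-\alpha}(\log n)^{1-\alpha}$ otherwise, with an explicit $\alpha>0$. A closed-form estimator attains these rates without a model for the visit process.

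KEY WORDS: dynamic regime; causal inference; nonignorable visit process; no direct effect; minimax rate

## 1. INTRODUCTION

This paper asks whether data from one health-care system, the source, can determine the best treatment strategy for a second system, the target, in which patients are seen more often. Our running example is the regime 'start highly active antiretroviral therapy (HAART) at the first visit at which the CD4 count is below $x$'. The best $x$ depends on how often patients are seen. Patients also tend to come when they feel ill, and nothing is recorded about those who stay at home. The visit process is therefore nonignorable.

Robins, Orellana and Rotnitzky [1, Section 7] solved this problem under two main assumptions. The no direct effect (NDE) assumption says that a visit matters only through treatment. The no new visit (NNV) assumption says that every target visit would also have occurred in the source. They observed that NNV will rarely hold and that identification fails in their model without it. They left open how to specify the target's visit process and how to assess the resulting bias.

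Later work on the NDE assumption [2–5] takes monitoring to be ignorable. Methods for nonignorable visits within a single population impose a structure such as a shared random effect [6] or self-censoring [7]. Incremental interventions [8] rescale a propensity given measured covariates, whereas here the propensity depends on unmeasured ones.

In Section 2 we show by example that the missing information lies in the records of patients whose physicians deferred treatment. In Section 3 we replace NNV by an assumption that treats the two systems symmetrically, and we prove identification. We also give conditions under which the target's visit records, without outcomes, remove the need to specify its visit process.

Section 4 contains the main result: the exact order of the error with which a 'when to start' regime can be extrapolated to $r$ times the visit frequency. In Section 5 we consider regimes with several decisions, exhibit a simple regime that cannot be extrapolated uniformly for any $r>1$, and bound the bias from departures from our visit assumption.

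Several of our tools come from other fields. Alternating geometric weights, and the barrier they meet at a doubling of the sampling effort, are due to Good and Toulmin [9]. Negative thinning weights are used in particle transport simulation [10]. Polynomial rates beyond the doubling barrier were obtained by complex analysis and Le Cam's method for population recovery [11, 12] and for unseen species [13], and we follow that general plan. In those problems, observation of a unit is never cut short. Here treatment ends the untreated record. This moves the barrier, creates a second one at *low* visit frequencies, and changes the exponent. Our series expansion reduces in one case to Weeks' Laguerre expansion [14].

## 2. AN INFORMAL EXAMPLE

Consider a patient who needs care on two occasions, each time with a CD4 count below $x$. Suppose each need leads to a visit with probability $1/2$ in the source and $3/4$ in the target, so that the ratio is $r=3/2$. Let regime $j$ be 'defer at the first $j$ visits with CD4 below $x$, and start at the next one'. The starting time has the following distributions.

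| System and regime | First occasion | Second occasion | Never |
|---|---|---|---|
| Source, $j=0$ | 1/2 | 1/4 | 1/4 |
| Source, $j=1$ | 0 | 1/4 | 3/4 |
| Source, $j\ge2$ | 0 | 0 | 1 |
| Target, $j=0$ | 3/4 | 3/16 | 1/16 |

No average of the source rows gives the target row, because the target starts sooner than any of them. However, the weights $3/2,-3/4,3/8,\ldots$ for $j=0,1,2,\ldots$ give it exactly. These weights do not involve the number of needs, their timing, or their relation to prognosis.

In general, let $\theta_j$ be the expected utility of regime $j$ in the source and $\psi$ that of regime 0 in the target. For $0<r<2$, Lemma A.1 gives

$$\psi=\sum_{j\ge0}r(1-r)^j\theta_j. \tag{1}$$

Each $\theta_j$ concerns the source alone, so it can be estimated by weighting for treatment only. Two difficulties remain. The series need not converge when $r\ge2$, and few patients follow regime $j$ when $j$ is large.

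## 3. A FORMALIZATION

### *3.1. The data and the counterfactuals*

Follow-up runs over $[0,K]$. Treatment takes finitely many values, equals 0 at baseline, and changes only at visits. A subject's complete data $U$ consist of baseline covariates $V$, finitely many times $s_1<\cdots<s_M$, and, for each treatment path $\bar a$:

- an indicator $Q_i(\bar a)$ that the subject needs care at $s_i$;
- the findings $L_i(\bar a)$ that a visit at $s_i$ would record;
- a utility $Y(\bar a)\in[-1,1]$.

The variables $Q_i$ and $L_i$ depend only on treatment before $s_i$. None of these counterfactuals is indexed by visit history; this is our NDE assumption. The law of $U$ is otherwise unrestricted. In particular, needs may be associated in any way with past and future health.

The record $h$ at time $t$ consists of $V$ and the times, findings and treatments of the visits before $t$. We observe the final record $H$ and the utility $Y$ under the treatment received, for $n$ independent source subjects. A need that does not lead to a visit leaves no trace.

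*Common needs (CN) assumption*: $U$ has the same law in both systems, and visits occur only at needs. Given $U$ and the past, a need at time $t$ with record $h$ and findings $l$ leads to a visit with probability $b(t,h,l)>0$ in the source and $b^*(t,h,l)$ in the target.

*Sequential randomization (SR) assumption*: Given $U$ and the past, treatment at a source visit is drawn from $g(a\mid t,h,l)$.

*Positivity (PO) assumption*: $g(a\mid t,h,l)>0$ for every treatment $a$ that the treatment history permits. Continuing the current treatment is always permitted.

A regime $d$ prescribes a permitted treatment $d(t,h,l)$ at each visit. We write $E^*_d$ for expectation in the target under $d$.

When $b\equiv1$, the needs are the source visits and CN is a form of NNV. Otherwise the target can have visits that the source would not have had. There is no conflict with the negative conclusion of [1], because CN links the new visits to the observed ones.

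### *3.2. Identification*

Consider a source record with visits $(t_i,l_i,a_i)$, $i=1,\ldots,N$, and put $a_0=0$. Let $h_i$ be the record before visit $i$. For $S\subset\{1,\ldots,N\}$, obtain $h_i^S$ and $H^S$ from $h_i$ and $H$ by deleting the visits outside $S$. Call $S$ *compatible* if $a_i=d(t_i,h_i^S,l_i)$ for $i\in S$ and $a_i=a_{i-1}$ for $i\notin S$. Define

$$r_i^S=\frac{b^*(t_i,h_i^S,l_i)}{b(t_i,h_i,l_i)},\qquad 
\Omega_S=\prod_{i\in S}r_i^S\prod_{i\notin S}(1-r_i^S),\qquad 
W=\prod_{i=1}^N\frac1{g(a_i\mid t_i,h_i,l_i)}.$$

**Theorem 3.1**
Suppose NDE, CN, SR and PO hold. Suppose the ratios $r_i^S$ are at most some $\bar r\ge1$, and $E(2\bar r-1)^M<\infty$. Then, for every regime $d$ and bounded $f$,

$$E_d^*f(H,Y)=E\Big[W\sum_{S\text{ compatible}}\Omega_S\,f(H^S,Y)\Big]. \tag{2}$$

*Proof*
Condition on $U$, and expand the right-hand side over source records and compatible sets. Each term gives every need one of three labels: no visit, a visit outside $S$, or a visit in $S$. The labels determine the treatments. By PO those treatments have positive probability, which $W$ cancels. The three labels therefore contribute the factors

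$$1-b,\qquad b(1-b^*/b)=b-b^*,\qquad b^*,$$

with $b$ evaluated at the whole record and $b^*$ at the record of visits in $S$.

Fix the times that carry the third label. This fixes the treatment path, the needs, the findings, all values of $b^*$, and $f(H^S,Y)$. Sum over the other two labels, from the last need to the first. Each sum equals $(1-b)+(b-b^*)=1-b^*$, whatever the earlier labels. What remains is the target probability of the fixed set of visits, multiplied by $f$.

Finally, the absolute values of the three factors add to at most $2\bar r-1$. The moment condition therefore allows us to average over $U$. □

For $b\equiv1$ all terms have nonnegative weight, and (2) has the form of Theorem 7.1 of [1].

### *3.3. An unknown ratio*

Formula (2) requires only the ratio of $b^*$ to $b$. That ratio can itself be learned if the target keeps visit records.

**Theorem 3.2**
Suppose NDE and CN hold, and SR and PO hold in both systems. Suppose needs occur only at weeks $1,\ldots,K$, $b$ depends on $h$ only through $V$ and the treatment path, and $b^*/b$ is bounded. Then, with $b$ and $b^*$ both unknown, $E_d^*Y$ is identified for every $d$ by the source law of $(H,Y)$ and the target law of $H$.

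*Proof*
On compatible sets, $r_i^S=r(t_i,h_i^S,l_i)$, where $r=b^*/b$. Let $\mu_k$ be the law of $(h,l)$, restricted to the event of a visit at week $k$, in the target under $d$. It is identified from target records by inverse probability of treatment weighting.

Let $\nu_k$ be the corresponding measure in the system that uses $b^*$ before week $k$ and $b$ from week $k$ on. By (2), $\nu_k$ is identified once $r(1,\cdot),\ldots,r(k-1,\cdot)$ are. By CN, $r(k,\cdot)=d\mu_k/d\nu_k$. Induction on $k$ identifies $r$, and (2) then gives $E_d^*Y$.

The derivative is determined only up to a $\nu_k$-null set. Because $b>0$, a need with $(h,l)$ in such a set has probability zero in the target under $d$. The algebra proving (2) does not use $b^*\le1$, so every bounded version of the derivative gives the same answer. □

## 4. THE PRECISION OF EXTRAPOLATION

### *4.1. The model*

The weights in (2) can grow exponentially with the number of visits. We now seek bounds that do not depend on that number.

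Let treatment be binary and irreversible. A *first-passage regime* designates certain values of $(t,V,l)$ as *qualifying* and starts treatment at the first qualifying visit. The running example is of this kind, as are the regimes of [1, Section 3.3.2] that combine current HIV RNA with current CD4 count. Define $\psi$ and $\theta_j$ as in Section 2, with qualifying visits in place of visits with low CD4.

We assume NDE, CN and SR, with $b$ constant before treatment and $b^*=rb$ for a known $r>0$. We consider the following models.

- *Model $\mathcal M(p)$, for $0<p<1$ with $rp\le1$.* We know that $b\le p$. The needs are arbitrary.
- *Model $\mathcal M(0)$.* A latent variable $Z$ determines $V$, the untreated findings at all times, and the utility of every starting time. Given $Z$, the untreated needs form a Poisson process whose intensity is an arbitrary unknown function of time and $Z$, integrable over follow-up.

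When $r>1$ we always have $b\le1/r$. Thus $\mathcal M(1/r)$ adds no further assumption.

In place of PO we use a condition on how often source physicians defer. We take $g$ to be known in this section.

*Deferral assumption* D$(\beta,\kappa)$, $0<\beta<1$: Along almost every untreated visit history, each of the following has probability at least $\beta^j/\kappa$ under $g$:

(i) withholding treatment until the $(j+1)$th qualifying visit and starting there, if that visit exists;

(ii) withholding treatment throughout, if there are exactly $j$ qualifying visits.

For $j=0$ this is the usual requirement of bounded weights. Physicians who start with probability $1-\beta$ at each qualifying visit, and at no other visit, satisfy the assumption with $\kappa=1/(1-\beta)$. We call them *geometric physicians*.

### *4.2. A closed-form estimator*

Let $\gamma\in(0,1)$ be the positive root of

$$(1-p)\gamma^2=(1-\beta)(1-p\gamma), \tag{3}$$

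and put

$$\sigma=1-p\gamma,\qquad R=\frac{(\sigma+\gamma)^2}{\beta},\qquad q=\frac{r-\gamma}{\sigma r+\gamma},\qquad \alpha=\frac{\log(1/q^2)}{\log R}. \tag{4}$$

Then $R>1$ and $|q|<1$, so $\alpha>0$; we set $\alpha=\infty$ if $q=0$. Appendix A shows that $\alpha-1$ has the sign of $\beta-(r-1)^2$.

Let $e_{k,j}$ be the coefficient of $w^k$ in $\{1-\gamma-(\sigma+\gamma)w\}^j/(1-\sigma w)^{j+1}$. We replace the weights in (1) by

$$c_j=r(1-\sigma q)\sum_{k=0}^m q^ke_{k,j},\qquad m=\Big\lceil\frac{\log(n\log n)}{\log R}\Big\rceil. \tag{5}$$

Let $J$ be the number of qualifying visits at which a subject's treatment was deferred. Our estimator $\widehat\psi$ is the sample mean of

$$X=\begin{cases}WYc_J&\text{if treatment started at a qualifying visit,}\\ WY\sum_{j\ge J}c_j&\text{if treatment never started,}\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

Equivalently, we copy each subject into every regime $j$ that the subject followed and give that copy the weight $Wc_j$.

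### *4.3. The minimax rate*

For $n\ge3$ define

$$\varepsilon_n^2=\begin{cases}n^{-1}&\text{if }(r-1)^2<\beta,\\ n^{-1}\log n&\text{if }(r-1)^2=\beta,\\ n^{-\alpha}(\log n)^{1-\alpha}&\text{if }(r-1)^2>\beta.\end{cases}$$

**Theorem 4.1**
Fix $0\le p<1$, $0<\beta<1$, $\kappa\ge1/(1-\beta)$, and $r>0$ with $rp\le1$. There is a constant $C$, depending only on these four numbers, for which the following hold for all $n\ge3$.

(a) For every population in $\mathcal M(p)$, every first-passage regime, and every known $g$ satisfying D$(\beta,\kappa)$,
$$E(\widehat\psi-\psi)^2\le C\varepsilon_n^2.$$

(b) For the running example with geometric physicians, every estimator $\widetilde\psi$ satisfies
$$\sup_{\mathcal M(p)}E(\widetilde\psi-\psi)^2\ge\varepsilon_n^2/C.$$
This remains true if the analyst is given the law of the target's visit records.

The proof is in Appendix A. In model $\mathcal M(0)$ the exponent is

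$$\alpha=2\log\left|\frac{r+\gamma}{r-\gamma}\right|\Big/\log\frac{1+\gamma}{1-\gamma},\qquad\gamma=\sqrt{1-\beta}.$$

*Running example*: Suppose source physicians start HAART at one in four qualifying visits, so $\beta=3/4$. Root-$n$ estimation is then possible exactly when $|r-1|<\sqrt3/2$, or roughly $0.13<r<1.87$. Beyond this range the exponent is as follows.

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| Arbitrary needs, $\mathcal M(1/r)$ | 0.87 | 0.45 | 0.30 |
| Poisson needs, $\mathcal M(0)$ | 0.93 | 0.61 | 0.46 |

*Remark 1*
The theorem also has consequences when NNV holds. For $r<1$, the weighting formula of [1] gives (6) with $c_j=r(1-r)^j$. This is unbiased, so by part (b) its variance cannot be bounded over the model when $r\le1-\sqrt\beta$ and physicians are geometric. A target with few visits produces long delays, which prompt physicians seldom allow us to observe.

*Remark 2*
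As $\beta\to1$, the root-$n$ range expands to $0<r<2$. For $r>2$, $\alpha$ tends to $1/(r-1)$ in $\mathcal M(1/r)$ and to $2/r$ in $\mathcal M(0)$. These limits are the exponents for population recovery [12] and unseen species [13].

### *4.4. Choosing the optimal regime*

Let $\{d_x;x\in\mathcal X\}$ be a finite class of first-passage regimes with target values $\psi_x$, and let $0<\delta<1$. Form $G=\lceil8\log(|\mathcal X|/\delta)\rceil$ disjoint groups of $n'=\lfloor n/G\rfloor\ge3$ subjects. Let $\widehat x_{\rm opt}$ maximize the median of the $G$ group estimates of $\psi_x$.

**Corollary 4.1**
If the conditions of Theorem 4.1(a) hold for every $x$, then with probability at least $1-\delta$,
$$\max_x\psi_x-\psi_{\widehat x_{\rm opt}}\le4\sqrt C\,\varepsilon_{n'}.$$
Conversely, in the setting of Theorem 4.1(b), any rule for choosing between the regime and 'never treat' has worst-case expected loss at least a constant multiple of $\varepsilon_n$. This holds even if the value of 'never treat' is known.

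*Proof*
By Markov's inequality, each group estimate is within $2\sqrt C\varepsilon_{n'}$ of $\psi_x$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so close with probability at most $e^{-G/8}$. A union bound over $x$ gives the first claim. The second is proved with Theorem 4.1(b). □

## 5. OTHER REGIMES AND DEPARTURES FROM THE ASSUMPTIONS

### *5.1. Several decisions*

Consider a regime that acts on at most $D$ visits and ignores the rest. Whether a visit qualifies, and the treatment given there, may depend on $(t,V,l)$ and on the visits already acted on. Examples with $D=2$ are 'start at the second low CD4 count' and 'start at the first low count, then switch drugs at the first high viral load'.

For $\mathbf j=(j_1,\ldots,j_D)$, let $\theta_{\mathbf j}$ be the source value when the first $j_\nu$ qualifying visits of stage $\nu$ are ignored. Write $|\mathbf j|=\sum_\nu j_\nu$. The next result accepts any estimators of these source values that have the stated accuracy, whether or not $g$ is known.

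**Theorem 5.1**
Suppose NDE and CN hold with $b\le p$ and $b^*=rb$ constant throughout follow-up, where $0<p<1$ and $rp\le1$. Suppose $E(\widehat\theta_{\mathbf j}-\theta_{\mathbf j})^2\le\kappa\beta^{-|\mathbf j|}/n$ for all $\mathbf j$. For every $\eta>0$, a linear combination of the $\widehat\theta_{\mathbf j}$ estimates the target value with mean squared error at most $C/n$ if $\alpha>1$, and at most $Cn^{-\alpha+\eta}$ otherwise. Here $C$ depends only on $p,\beta,r,\kappa,D$ and $\eta$.

Thus a fixed number of further decisions does not lower the exponent. The proof is in Appendix A.

### *5.2. A regime that cannot be extrapolated*

Some restriction on the regime is necessary.

**Theorem 5.2**
Consider the regime 'start when the CD4 count is more than 100 below its value at the previous visit'. For every $r>1$, every $g$ and every $n$, the minimax mean squared error for its target value over $\mathcal M(0)$ is at least $(1-e^{-r})^4/4$.

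*Proof*
Divide follow-up into $B=\lceil e^{(1+r)\ell/2}\rceil$ blocks. Each has three periods, with CD4 counts 500, 425 and 350. For a subject of type 0, the numbers of untreated source visits in these periods are Poisson with means $1,\ell,1$. A subject of type 1 differs only in having no needs in the middle period of one uniformly chosen block.

The types are equally common, and needs cease with treatment. Never treating has utility 0. In the first population, treating at any time has utility $+1$ for type 1 and $-1$ for type 0. In the second, these signs are reversed.

The likelihood ratio of type 1 to type 0 for a complete untreated source record is $e^\ell/B$ times the number of empty middle periods. Under type 0 its variance is $(e^\ell-1)/B$, which tends to 0 as $\ell\to\infty$. Hence the total variation distance between source samples from the two populations tends to 0.

In the target, starting requires an empty middle period. Type 0 therefore starts with probability at most $Be^{-r\ell}\to0$. Type 1 starts with probability at least $(1-e^{-r})^2$, since visits in both outer periods of the special block suffice. The two target values are opposite, with magnitude at least $(1-e^{-r})^2/2-o(1)$. Inequality (A5) completes the proof. □

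### *5.3. Sensitivity analysis*

**Theorem 5.3**
In the setting of Theorem 4.1(a), let the actual probabilities that a need leads to a visit depend in any way on $U$ and the past. Suppose they lie within a factor $\Gamma\ge1$ of the nominal values $b$ and $rb$. Then the bias of $\widehat\psi$ changes by at most
$$2\log\Gamma\,\Big\{1+\sum_j(j+1)|c_j|\Big\}.$$

*Proof*
Generate the actual and nominal untreated visits from the same uniform variable at each need. Given that either process has a visit at a qualifying need, both do with probability at least $1/\Gamma$. Their first $j+1$ qualifying visits therefore agree except with probability $(j+1)(1-1/\Gamma)\le(j+1)\log\Gamma$.

Thus $\theta_j$ changes by at most $2(j+1)\log\Gamma$, and $\psi$ by at most $2\log\Gamma$. The identity $EX=\sum_jc_j\theta_j$ of Lemma A.2 holds for any visit process. □

This bound also covers a misspecified $r$, and it does not grow with the number of visits. It does not cover visits that change later needs other than through treatment, which our NDE assumption excludes. The exact rate when $g$ must be estimated nonparametrically, and the efficiency bound in the root-$n$ range, are not determined here.

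## APPENDIX A

Until the proof of Theorem 5.1, $C$ denotes positive constants that depend only on $p,\beta,r,\kappa$. Let $\mathcal D$ be the disc $\{|1-pz|<1\}$ if $p>0$ and the half-plane $\{\operatorname{Re}z>0\}$ if $p=0$. For a bounded sequence or function $y$, define on $\mathcal D$

$$F_y(z)=p\sum_{i\ge0}y_i(1-pz)^i\quad(p>0),\qquad F_y(z)=\int_0^\infty e^{-zs}y(s)\,ds\quad(p=0).$$

**Lemma A.1**
In model $\mathcal M(p)$ there is a $y$ with $|y|\le1$ such that $\psi=rF_y(r)$ and $F_y(z)=\sum_j\theta_j(1-z)^j$ for $|1-z|<1$.

*Proof*
Let $p>0$. Retain each need independently with probability $b/p$, and include these choices in $U$. We may then assume $b=p$. Let $y_i$ be the expected utility of starting at the $(i+1)$th qualifying need, or never if there is none. Continue the sequence of needs by fictitious ones, at which starting means never starting. Then

$$\theta_j=\sum_{i\ge j}\binom ijp^{j+1}(1-p)^{i-j}y_i,\qquad\psi=\sum_{i\ge0}rp(1-rp)^iy_i,$$

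and the binomial theorem gives the claim.

Let $p=0$. Given $Z$, the untreated qualifying source visits are Poisson with some cumulative intensity $\Lambda(t)$. Let $y(s)$ be the expected utility of starting when $\Lambda$ reaches $s$, or never if $\Lambda(K)<s$. On the scale of $\Lambda$, qualifying visits have rate 1 in the source and $r$ in the target, independently of $Z$. Thus $\theta_j=\int e^{-s}s^jy(s)\,ds/j!$ and $\psi=\int re^{-rs}y(s)\,ds$. Summing the exponential series finishes the proof. □

For a sequence $c$, put $\|c\|^2=\sum_j|c_j|^2\beta^{-j}$.

**Lemma A.2**
If SR and D$(\beta,\kappa)$ hold and $\|c\|<\infty$, then $EX=\sum_jc_j\theta_j$ and $EX^2\le C\|c\|^2$.

*Proof*
Let $I_j$ indicate that the subject followed regime $j$. Given $U$, the weight $W$ cancels the treatment probabilities. Hence $E[WI_j]=1$ and $E[WI_jY]=\theta_j$, whatever the visit process. Since $X=WY\sum_jc_jI_j$ and $\sum_j|c_j|<\infty$, the first claim follows.

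On $\{X\ne0\}$ we have $W\le\kappa\beta^{-J}$. Subjects who start therefore contribute at most $\kappa\sum_j\beta^{-j}c_j^2E[WI_j]=\kappa\|c\|^2$ to $EX^2$. For those who never start, the Cauchy–Schwarz inequality gives $\beta^{-J}(\sum_{j\ge J}c_j)^2\le\|c\|^2/(1-\beta)$, and $E[W\,I(\text{never starts})]=1$. □

We now change variable to $z(w)=\gamma(1+w)/(1-\sigma w)$. This maps the unit disc onto $\mathcal D$, because $1-pz(w)=(\sigma-w)/(1-\sigma w)$ when $p>0$, and $\sigma=1$ when $p=0$. Also $z(q)=r$, so $|q|<1$.

Equation (3) is equivalent to $\beta\sigma=(1-\gamma)(\sigma+\gamma)$. It follows that $\Delta=\beta-(1-\gamma)^2$ is positive and, on expanding, that

$$(1-\sigma w)(1-\sigma w')\big[\beta-\{1-z(w)\}\{1-z(w')\}\big]=\Delta(1-Rww'). \tag{A1}$$

Taking $w=w'=q$ shows that $\beta-(r-1)^2$, $1-Rq^2$ and $\alpha-1$ have the same sign. Taking $w'=\bar w$ shows that $z$ maps the circle $|w|=R^{-1/2}$ onto the circle $|1-z|=\sqrt\beta$.

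**Lemma A.3**
(i) The sequences $e_k=(e_{k,j})_{j\ge0}$ are orthogonal for the norm $\|\cdot\|$, with $\|e_k\|^2=(\beta/\Delta)R^k$.

(ii) The numbers $u_k=\sum_je_{k,j}\theta_j$ satisfy $|u_k|\le C\sqrt{k+1}$, and $\psi=r(1-\sigma q)\sum_ku_kq^k$.

*Proof*
By definition, $\sum_ke_{k,j}w^k=(1-\sigma w)^{-1}\{1-z(w)\}^j$. Near $w=0$ we have $|1-z(w)|<\sqrt\beta$. Summing a geometric series and using (A1), we obtain, for small $w$ and $w'$,

$$\sum_j\beta^{-j}\Big(\sum_ke_{k,j}w^k\Big)\Big(\sum_ke_{k,j}w'^k\Big)=\frac{\beta}{\Delta(1-Rww')}.$$

Comparing coefficients proves (i).

By Lemma A.1, the $u_k$ are the Taylor coefficients of $(1-\sigma w)^{-1}F_y(z(w))$, which is analytic in the unit disc. Evaluation at $q$ gives the formula for $\psi$. It remains to bound $u_k$.

For $p>0$ we have $u_k=p\sum_i\phi_{k,i}y_i$, where

$$\sum_{k,i}\phi_{k,i}w^kv^i=\frac1{1-\sigma w-\sigma v+wv}.$$

Hence $\sum_i\phi_{k,i}v^i=(1-\sigma v)^{-1}\{(\sigma-v)/(1-\sigma v)\}^k$. On $|v|=1$ this function is bounded by $C$ and its derivative by $C(k+1)$. Parseval's identity gives $\sum_i\phi_{k,i}^2\le C$ and $\sum_ii^2\phi_{k,i}^2\le C(k+1)^2$. Applying the Cauchy–Schwarz inequality separately to $i\le k$ and $i>k$ yields $\sum_i|\phi_{k,i}|\le C\sqrt{k+1}$.

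For $p=0$ we have $u_k=\int\phi_k(s)y(s)\,ds$, where $\sum_k\phi_k(s)w^k=(1-w)^{-1}e^{-sz(w)}$. The Laplace transform of $\phi_k$ is $(\zeta-\gamma)^k/(\zeta+\gamma)^{k+1}$. Plancherel's identity on the imaginary axis gives $\int\phi_k^2\le C$ and $\int s^2\phi_k^2\le C(k+1)^2$. Splitting at $s=k+1$ yields $\int|\phi_k|\le C\sqrt{k+1}$. □

*Proof of Theorem 4.1(a)*
By Lemmas A.2 and A.3,

$$|E\widehat\psi-\psi|\le C\sum_{k>m}\sqrt{k+1}\,|q|^k\le C\sqrt m\,|q|^m,\qquad \operatorname{var}\widehat\psi\le\frac Cn\sum_{k=0}^m(Rq^2)^k. \tag{A2}$$

We have $m\asymp\log n$, $R^m\asymp n\log n$ and $q^{2m}=R^{-m\alpha}$. The squared bias is thus at most $Cn^{-\alpha}(\log n)^{1-\alpha}$, and is zero if $q=0$. The variance is at most $C/n$, $C(\log n)/n$ or $C(n\log n)^{1-\alpha}/n$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. □

For the lower bound we must show that the factor $\sqrt k$ in Lemma A.3 can be attained. The factor $1-w^2$ in the next lemma suppresses the degenerate stationary points of an oscillatory integral. Szehr and Zarouf [15] use the same device for powers of a Blaschke factor.

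**Lemma A.4**
For each $k\ge0$ there is a real $y^{(k)}$ such that $\sup|y^{(k)}|\le C(k+1)^{-1/2}$ and
$$F_{y^{(k)}}(z(w))=(1-\sigma w)(1-w^2)w^k.$$

*Proof*
We use van der Corput's lemma [16, Chapter VIII, Section 1.2]. If $\varphi$ is real and smooth with $|\varphi''|\ge\mu>0$ on an interval, and $\chi$ is smooth, then on that interval

$$\Big|\int e^{\mathrm i\varphi}\chi\Big|\le C_0\mu^{-1/2}\Big(\sup|\chi|+\int|\chi'|\Big)$$

for an absolute constant $C_0$. For $k=0$ the constructions below are plainly bounded, so in the estimates we take $k\ge1$.

Let $p>0$, and put $v=1-pz$, so that $w=(\sigma-v)/(1-\sigma v)$. The required function is rational in $v$ with its only pole at $1/\sigma$. Take $py_i^{(k)}$ to be its $i$th Taylor coefficient, written as a Fourier integral over $v=e^{\mathrm i\omega}$.

On this circle $|w|=1$, and $\arg w$ has derivative $(1-\sigma^2)/(1-2\sigma\cos\omega+\sigma^2)$. The phase $k\arg w-i\omega$ therefore has second derivative of magnitude at least $k|\sin\omega|/C$. The amplitude $(1-\sigma w)(1-w^2)$ is smooth and vanishes where $\sin\omega=0$. The intervals on which $2^{-\nu-1}\le|\sin\omega|\le2^{-\nu}$ thus contribute at most $Ck^{-1/2}2^{-\nu/2}$. Sum over $\nu\ge0$.

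Let $p=0$. The required function is $8\gamma^2z(z+\gamma)^{-3}\{(z-\gamma)/(z+\gamma)\}^k$. Take $y^{(k)}$ to be its inverse Laplace transform, written as a Fourier integral over $z=\mathrm i\omega$.

Up to a constant the phase is $s\omega-2k\arctan(\omega/\gamma)$, with second derivative $4k\gamma\omega/(\gamma^2+\omega^2)^2$. On $2^\nu\le|\omega|\le2^{\nu+1}$ this has magnitude at least $k\min(2^\nu,2^{-3\nu})/C$. There the amplitude and its variation are at most $C\min(2^\nu,2^{-2\nu})$. The contribution is at most $Ck^{-1/2}2^{-|\nu|/2}$. Sum over all integers $\nu$. □

*Proof of Theorem 4.1(b)*
We first reduce the problem to the choice of one $y$. Suppose that $y$ is real, write $F_y(z)=\sum_j\vartheta_j(1-z)^j$ near $z=1$, and suppose

$$\sup|y|\le\frac12,\qquad\sum_j\beta^j\vartheta_j^2\le\frac1{6n}. \tag{A3}$$

We claim that the minimax mean squared error is at least

$$\tfrac12\{rF_y(r)\}^2. \tag{A4}$$

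Construct two populations, indexed by a sign, as follows. The CD4 count is constant and below $x$. A latent rate $\lambda$ has $\log\lambda$ uniform on $[A,2A]$. Untreated needs are Poisson with rate $\lambda/b$, where $b=p$ if $p>0$ and $b=\min(1,1/r)$ if $p=0$. Needs cease with treatment, and never treating has utility 0.

Let $\xi$ be an independent uniform variable on $[-1,1]$. If $p>0$, starting at the $(i+1)$th need has utility $\operatorname{sign}(\pm y_i-\xi)$. If $p=0$, starting at time $t$ has utility $\operatorname{sign}\{\pm y(\lambda t)-\xi\}$. Both populations belong to $\mathcal M(p)$, and they have the same law of visit records in each system. As $A\to\infty$, their target values tend to $\pm rF_y(r)$.

Let $T_1<T_2<\cdots$ be the untreated source visit times multiplied by $\lambda$, continued past the end of follow-up. They form a unit Poisson process. The number of deferrals $J$ is independent of them, with $\operatorname{pr}(J=j)=(1-\beta)\beta^j$. With probability tending to 1, treatment starts before $K$. A subject's data are then equivalent to

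$$J,\qquad(T_i/T_{J+1})_{i\le J},\qquad\log T_{J+1}-\log\lambda,\qquad Y.$$

The rate $\lambda$ is independent of $J$, the $T_i$ and $Y$. Replacing the third entry by $-\log\lambda$ therefore changes the law by at most $E|\log T_{J+1}|/A$ in total variation.

Given $J$, the ratios $T_i/T_{J+1}$ are independent of $T_{J+1}$. Given $J$ and the $T_i$, the law of $Y$ depends only on $J$ and $T_{J+1}$. For $p>0$ this is because the number of missed needs is Poisson with mean $(1-p)T_{J+1}/p$. After the replacement, therefore, only $(J,Y)$ carries information about the sign. As in Lemma A.1, $E[Y\mid J=j]=\pm\vartheta_j$.

Since $|\vartheta_j|\le1/2$, the Kullback–Leibler divergence between the two samples of $(J,Y)$ is

$$n\sum_j(1-\beta)\beta^j\vartheta_j\log\frac{1+\vartheta_j}{1-\vartheta_j}\le3n\sum_j\beta^j\vartheta_j^2\le\frac12.$$

By Pinsker's inequality, the total variation distance TV between the two actual samples is at most $1/2+o(1)$ as $A\to\infty$.

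For two laws with parameter values $\pm\psi_0$, the inequality $(t-\psi_0)^2+(t+\psi_0)^2\ge2\psi_0^2$ gives Le Cam's bound

$$\max_\pm E_\pm(\widetilde\psi\mp\psi_0)^2\ge\psi_0^2(1-\mathrm{TV}). \tag{A5}$$

Letting $A\to\infty$ proves (A4). Moreover, under one of the two laws, any rule misjudges the sign with probability at least $(1-\mathrm{TV})/2$. The worst-case expected loss in Corollary 4.1 is therefore at least $|rF_y(r)|/4$.

It remains to choose $y$. Take a finite sum $y=\sum_kv_ky^{(k)}$. By Parseval's identity, $\sum_j\beta^j\vartheta_j^2$ is the mean of $|F_y|^2$ on $|1-z|=\sqrt\beta$. Change variable to the circle $|w|=R^{-1/2}$, on which the Jacobian is bounded, and apply Parseval's identity again. With Lemma A.4 this gives

$$\sup|y|\le C\sum_k\frac{|v_k|}{\sqrt{k+1}},\qquad\sum_j\beta^j\vartheta_j^2\le C\sum_kv_k^2R^{-k},\qquad F_y(r)=(1-\sigma q)(1-q^2)\sum_kv_kq^k.$$

For a sufficiently small constant $\epsilon>0$, each of the following choices satisfies (A3). Unlisted coefficients are zero.

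1. If $\alpha>1$, take $v_0=\epsilon/\sqrt n$. Then $F_y(r)^2\asymp1/n$.
2. If $\alpha=1$, let $m'=\lceil\log n/\log R\rceil$ and take $v_k=\epsilon(nm')^{-1/2}(qR)^k$ for $k<m'$. Since $Rq^2=1$, we have $\sum_k|v_k|\le C\epsilon$ and $\sum_kv_k^2R^{-k}=\epsilon^2/n$. Then $F_y(r)^2\asymp m'/n$.
3. If $\alpha<1$, take $v_m=\epsilon\sqrt m$, with $m$ as in (5). We have $mR^{-m}\le C/n$, and $F_y(r)^2\asymp mq^{2m}\asymp n^{-\alpha}(\log n)^{1-\alpha}$.

In each case $F_y(r)^2\asymp\varepsilon_n^2$. □

*Proof of Theorem 5.1*
As in Lemma A.1, assume $b=p$. Let $y_{\mathbf i}$ be the expected utility when, at each stage $\nu$, the first $i_\nu$ qualifying needs are passed over and the next is acted on. If needs run out, nothing further is done. After adding fictitious needs, the counts $i_\nu$ are independent of $U$ and of each other, with the distributions used in Lemma A.1. Hence

$$F(z):=p^D\sum_{\mathbf i}y_{\mathbf i}(1-pz)^{|\mathbf i|}=\sum_{\mathbf j}\theta_{\mathbf j}(1-z)^{|\mathbf j|}\quad\text{for }|1-z|<1.$$

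The first series defines $F$ throughout $\mathcal D$, where $|F(z)|\le p^D(1-|1-pz|)^{-D}$. The target value is $r^DF(r)$.

Take $\beta'<\beta$, and compute (3)–(5) and $\|\cdot\|$ with $\beta'$ in place of $\beta$, marking the results with primes. Use the estimator $r^{D-1}\sum_{\mathbf j}c'_{|\mathbf j|}\widehat\theta_{\mathbf j}$. At most $(k+1)^{D-1}$ indices have $|\mathbf j|=k$. By the Cauchy–Schwarz inequality and Lemma A.3(i), the errors in the $\widehat\theta_{\mathbf j}$ contribute a mean square of at most

$$C\|c'\|^2\sum_k(k+1)^{2D-2}\frac{(\beta'/\beta)^k}{n}\le\frac Cn\sum_{k\le m'}(R'q'^2)^k.$$

With the true $\theta_{\mathbf j}$, the error is a constant times the tail beyond degree $m'$ of the Taylor series of $(1-\sigma'w)^{-1}F(z'(w))$ at $w=q'$. Here $z'$ is the map $z$ computed with $\beta'$. By Cauchy's estimate, this tail is at most $C\varsigma^{m'}$ for any fixed $\varsigma\in(|q'|,1)$. Finally, $R'^{\,m'}\asymp n\log n$, and $\alpha'\to\alpha$ as $\beta'\to\beta$. Taking $\beta'$ close to $\beta$ and $\varsigma$ close to $|q'|$ gives both stated bounds. □

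## REFERENCES

1. Robins J, Orellana L, Rotnitzky A. Estimation and extrapolation of optimal treatment and testing strategies. *Statistics in Medicine* 2008; **27**:4678–4721.
2. Neugebauer R, Schmittdiel JA, Adams AS, Grant RW, van der Laan MJ. Identification of the joint effect of a dynamic treatment intervention and a stochastic monitoring intervention under the no direct effect assumption. *Journal of Causal Inference* 2017; **5**(1).
3. Caniglia EC *et al.* Emulating a trial of joint dynamic strategies: an application to monitoring and treatment of HIV-positive individuals. *Statistics in Medicine* 2019; **38**:2428–2446.
4. Kreif N *et al.* Exploiting nonsystematic covariate monitoring to broaden the scope of evidence about the causal effects of adaptive treatment strategies. *Biometrics* 2021; **77**:329–342.
5. Liu L, Shahn Z, Robins JM, Rotnitzky A. Efficient estimation of optimal regimes under a no direct effect assumption. *Journal of the American Statistical Association* 2021; **116**:224–239.
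6. Liang Y, Lu W, Ying Z. Joint modeling and analysis of longitudinal data with informative observation times. *Biometrics* 2009; **65**:377–384.
7. Díaz I. Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234, 2026.
8. Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 2019; **114**:645–656.
9. Good IJ, Toulmin GH. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 1956; **43**:45–63.
10. Carter LL, Cashwell ED, Taylor WM. Monte Carlo sampling with continuously varying cross sections along flight paths. *Nuclear Science and Engineering* 1972; **48**:403–411.
11. Moitra A, Saks M. A polynomial time algorithm for lossy population recovery. *IEEE Symposium on Foundations of Computer Science*, 2013.
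12. Polyanskiy Y, Suresh AT, Wu Y. Sample complexity of population recovery. *Conference on Learning Theory*, 2017. arXiv:1702.05574.
13. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
14. Weeks WT. Numerical inversion of Laplace transforms using Laguerre functions. *Journal of the ACM* 1966; **13**:419–429.
15. Szehr O, Zarouf R. Explicit counterexamples to Schäffer's conjecture. *Journal de Mathématiques Pures et Appliquées* 2021; **146**:1–30.
16. Stein EM. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press: Princeton, NJ, 1993.
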